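# A short proof of the convergence of imprecision in the robust Bayesian Plackett–Luce model

Claude

*Autonomous unpublished manuscript*

**Abstract.** When ranking data are scarce, the strengths of a Plackett–Luce model can be estimated cautiously from a set of priors. Basu, Destercke and Quost do so with a lower and an upper EM iteration, both started from the uniform vector. Their main theorem says that, after any fixed number of iterations, the gap between the two estimates vanishes as the sample grows. This requires that objects with an imprecise prior keep appearing in the data, a condition which is implicit in their argument and cannot be dropped. In this paper, we prove the theorem by repeated use of one elementary scaling inequality. The proof treats all iterations alike, dispenses with the original boundedness assumption, and gives an explicit bound for finite samples.

**Keywords:** preference learning, Plackett–Luce model, imprecise probability, EM algorithm, subhomogeneous maps.

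## 1 Introduction

The Plackett–Luce (PL) model [6, 7] describes rankings by giving each object a positive strength. The strengths are usually fitted iteratively. Hunter [5] gave a minorisation-maximisation algorithm for the likelihood, and Caron and Doucet [4] recast it as an EM algorithm which also accommodates Gamma priors. Its speed of convergence on a fixed dataset has been studied by Vojnovic *et al* [9] and by Qu *et al* [8].

With little data, a set of estimates may be more appropriate than a single one. Adam *et al* [1] obtain such a set from the likelihood. Basu *et al* [3] instead let the prior shape parameters range over intervals, and run the EM iteration at both endpoints. Their Theorem 1 states that, if the iterates are uniformly bounded, the gap between the two runs at any given iteration tends to zero with the sample size.

The argument in [3] is the only one we know of. It computes the gap at the first iteration, splits the gap at the second into two terms, and treats one of them by passing to the limit inside a sum of growing length. The other term and the general induction step are omitted for lack of space. The omitted term needs some care, since its numerator may grow with the sample and its denominators involve strengths which may approach zero.

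We replace these computations with a linear recursion for the total gap. Its source is that the EM update is order preserving and subhomogeneous. Comparing iterates through these two properties is a classical idea. It underlies the nonexpansiveness of such maps in Thompson's metric (see Akian *et al* [2, Lemma 3.3]) and the analysis of power control by Yates [10]. What we add is the observation that a small strength enters the gap only through the ratio of two consecutive iterates, and that this ratio is controlled by the first iteration. No result from the literature is used in the proof.

Section 2 recalls the model. Section 3 defines the estimates, then states and proves the theorem. Section 4 illustrates its scope, and Section 5 concludes.

## 2 The robust PL model

This section fixes the notation, which mostly follows [3].

### 2.1 The Plackett–Luce model

We observe the first $n$ of a sequence of races between $p\ge2$ objects. Race $i$ has $p_i$ participants, $2\le p_i\le p$, who finish in the order $x_{i1},\dots,x_{ip_i}$. For $1\le j<p_i$, let $S_{ij}=\{x_{ij},\dots,x_{ip_i}\}$ be the set of objects competing for place $j$.

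For $\lambda\in(0,\infty)^p$, write $\lambda(S)=\sum_{l\in S}\lambda_l$ and $\|\lambda\|=\sum_{l=1}^p\lambda_l$. Inequalities between vectors are coordinatewise. The likelihood of the strength vector $\lambda$ is

$$P(X\mid\lambda)=\prod_{i=1}^n\prod_{j=1}^{p_i-1}\frac{\lambda_{x_{ij}}}{\lambda(S_{ij})}.$$

Let $n_k$ be the number of observed races in which object $k$ takes part, and let $w_k\le n_k$ be the number of those in which it is not last. As in [3, Section 3.1], we assume throughout that $w_k\ge1$ for every $k$.

### 2.2 Hierarchical model

The strengths have independent Gamma priors. The prior of $\lambda_k$ has a fixed rate $b_k>0$, while its shape is only known to lie in an interval $[\underline a_k,\overline a_k]\subset(0,\infty)$. We denote the width of this interval by $d_k=\overline a_k-\underline a_k$.

## 3 Parameter Estimation

We first record two properties of the EM update, and then apply them to the lower and upper estimates.

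### 3.1 Maximum a posteriori estimation

For given shapes $a_k$, the EM algorithm of [4] for the maximum a posteriori (MAP) estimate replaces $\lambda_k$ with $(a_k+w_k-1)H_k(\lambda)$, where

$$H_k(\lambda)=\Bigg(b_k+\sum_{(i,j):\,k\in S_{ij}}\frac1{\lambda(S_{ij})}\Bigg)^{-1}.\tag{1}$$

Let $u,v\in(0,\infty)^p$. The sum in Eq. (1) has at least one term for each race involving $k$, namely the term $j=1$. At $\lambda=v$, each term is at least $1/\|v\|$. Hence

$$H_k(v)\le \|v\|/n_k.\tag{2}$$

We also have the scaling inequality

$$H_k(v)\le r\,H_k(u)\qquad\text{if } r\ge1\text{ and } v(S)\le r\,u(S)\text{ for every set } S\ni k.\tag{3}$$

Indeed, each term of $1/H_k(u)$, including $b_k$, is then at most $r$ times the corresponding term of $1/H_k(v)$.

### 3.2 Imprecise MAP estimation

The lower and upper estimates of [3, Eq. (12)] are

$$\underline\lambda_k^{(t+1)}=(\underline a_k+w_k-1)\,H_k\big(\underline\lambda^{(t)}\big),\qquad 
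\overline\lambda_k^{(t+1)}=(\overline a_k+w_k-1)\,H_k\big(\overline\lambda^{(t)}\big),\tag{4}$$

with the common initial value $\underline\lambda^{(0)}=\overline\lambda^{(0)}=\lambda^{(0)}=(1/p,\dots,1/p)$. They are positive because $w_k\ge1$. For them to approach each other, the objects concerned must keep racing.

**Assumption P (Participation).** *For each $k$ with $d_k>0$, we have $n_k\to\infty$ as $n\to\infty$.*

This condition is not printed in the statement of [3, Theorem 1], but the first step of the proof there uses it, in letting a sum over the races involving $k$ diverge. It costs no generality: we check in Section 4.1 that the conclusion is false whenever the condition fails.

**Theorem 1 (Convergence of imprecision).** *Let $\Delta_k^{(t)}(n)=\overline\lambda_k^{(t)}-\underline\lambda_k^{(t)}$ be the gap between the estimates (4), and let $A=\max\{1,\overline a_1,\dots,\overline a_p\}$. For every sample with all $w_k\ge1$ and every $t\ge0$, the gaps are nonnegative and*

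$$\sum_{k=1}^p\Delta_k^{(t)}(n)\;\le\;(p^2A)^t\,\sum_{k=1}^p\frac{d_k}{n_k}.\tag{5}$$

*In particular, under Assumption P, $\Delta_k^{(t)}(n)\to0$ as $n\to\infty$, for every $k$ and every fixed $t$.*

*Proof.* Put $R=pA$. By induction, Eq. (3) with $r=1$ gives $\underline\lambda^{(t)}\le\overline\lambda^{(t)}$, so the gaps are nonnegative.

**Growth of the iterates.** By Eq. (2) and $1\le w_k\le n_k$,

$$\underline\lambda_k^{(1)}\le\overline\lambda_k^{(1)}\le\frac{A+n_k-1}{n_k}\le A=R\,\lambda_k^{(0)}.$$

For either sequence in Eq. (4), Eq. (3) with $r=R$ shows that $\lambda^{(t)}\le R\lambda^{(t-1)}$ implies $\lambda^{(t+1)}\le R\lambda^{(t)}$. Since $\|\lambda^{(0)}\|=1$, we obtain, for all $t\ge0$,

$$\underline\lambda^{(t+1)}\le R\,\underline\lambda^{(t)}\qquad\text{and}\qquad\big\|\overline\lambda^{(t)}\big\|\le R^t.\tag{6}$$

**Growth of the gap.** Let $E_t=\sum_l\Delta_l^{(t)}(n)$, and write $u=\underline\lambda^{(t)}$ and $v=\overline\lambda^{(t)}$. If $k\in S$, then $u(S)\ge u_k$, so

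$$v(S)\le u(S)+E_t\le\Big(1+\frac{E_t}{u_k}\Big)u(S).$$

Using Eq. (3) with $r=1+E_t/u_k$ together with Eq. (2), and then Eq. (6), we get

$$\begin{aligned}
\overline\lambda_k^{(t+1)}&=(\underline a_k+w_k-1)\,H_k(v)+d_kH_k(v)\\
&\le\Big(1+\frac{E_t}{u_k}\Big)\underline\lambda_k^{(t+1)}+\|v\|\,\frac{d_k}{n_k}\\
&\le\underline\lambda_k^{(t+1)}+R\,E_t+R^t\,\frac{d_k}{n_k}.
\end{aligned}$$

Summing over $k$ gives $E_{t+1}\le pR\,E_t+R^t\varepsilon$, where $\varepsilon=\sum_kd_k/n_k$. As $E_0=0$ and $p\ge2$,

$$E_t\le R^{t-1}(1+p+\dots+p^{t-1})\,\varepsilon\le(pR)^t\varepsilon\qquad(t\ge1).$$

This is Eq. (5). Under Assumption P, $\varepsilon\to0$ as $n\to\infty$. ∎

## 4 Illustration

The following computations show what the theorem does and does not cover. They are not needed for its proof.

### 4.1 Dependence on the data

At $\lambda^{(0)}$, a race involving $k$ contributes fewer than $p$ terms to the sum in Eq. (1), each at most $p$. Therefore

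$$\Delta_k^{(1)}(n)=d_k\,H_k\big(\lambda^{(0)}\big)\ge\frac{d_k}{b_k+p^2n_k}.$$

If Assumption P fails, then $n_k$ is bounded for some $k$ with $d_k>0$, and this gap does not tend to zero. So the gaps vanish for all $k$ and all fixed $t$ *if and only if* Assumption P holds. The same inequality shows that the order $d_k/n_k$ in Eq. (5) is attained at $t=1$.

Nothing is required of the results of the races beyond $w_k\ge1$. For instance, an object may finish last in all its races but one. The ratio $\overline\lambda_k^{(1)}/\underline\lambda_k^{(1)}$ then equals $\overline a_k/\underline a_k$ however large the sample is. This is why the proof follows the difference of the two estimates rather than their ratio.

Suppose instead that the races, including their sets of participants, are i.i.d., and that each object has a positive probability of taking part without finishing last. Then, almost surely, every $w_k$ is eventually positive and every $n_k/n$ has a positive limit. For each fixed $t$, Eq. (5) thus gives $\Delta_k^{(t)}(n)=O(1/n)$ almost surely.

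### 4.2 Dependence on the number of iterations

Here, as in [3], $t$ is fixed while $n$ grows. The convergence need not be uniform in $t$, even if the iterates are uniformly bounded.

*Example 1.* Take $p=2$, $b_1=b_2=1$, and both shape intervals equal to $[2,3]$. Then $w_1+w_2=n$. For the run with common shape $a\in\{2,3\}$, the total strength $s_t=\|\lambda^{(t)}\|$ satisfies

$$s_0=1,\qquad\frac1{s_{t+1}}=\frac{1+n/s_t}{2a-2+n}.$$

This is an affine recursion for $1/s_t$ with slope in $(0,1)$, so $s_t$ increases to its fixed point $2a-2$. All iterates are therefore bounded by $4$, whatever $n$ and $t$. Yet for every fixed $n$,

$$\lim_{t\to\infty}\big(\Delta_1^{(t)}(n)+\Delta_2^{(t)}(n)\big)=4-2=2.$$

This reflects the known fact that the likelihood carries no information about the total strength, as discussed by Caron and Doucet [4].

## 5 Conclusion

We have derived the convergence theorem of Basu *et al* [3] from a term-by-term comparison in the EM update. The comparison bounds first the ratio of consecutive iterates, and then the growth of the gap. The boundedness assumption of [3] turns out to be unnecessary: the gaps vanish at every fixed iteration exactly when each object with an imprecise prior takes part in infinitely many races.

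The constant in Eq. (5) is exponential in $t$, and we have not tried to optimise it. Example 1 suggests that bounds which vanish uniformly in $t$ should be sought for normalised strengths instead.
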